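\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{The Price of Pruning in Column Sampling for\\ Proper Orthogonal Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how accurately $k$ modes of a proper orthogonal decomposition can be computed when $c$ columns of an $m\times n$ matrix are sampled, their span is pruned to $r\ge k$ basis vectors, and the data are projected on this basis. The columns may be chosen with full knowledge of the matrix. The pruning may be any measurable function of the chosen columns, their indices and $b$ further bits. When $c/k$, $m/c$ and $n/c$ exceed an absolute constant, the smallest possible worst-case relative excess in the squared Frobenius error is of order
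\[
\frac{k}{\sqrt{c\rho}},\qquad \rho=\min\Big\{c,\ r+\frac{b+c\log_2 n}{k}\Big\}.
\]
The lower bound applies to the iterative sampling and merging algorithm of Charumathi, Ramakrishna and Vasudevan under every column sampling strategy and stopping rule. For the strategies they use, and $r\le c$, it holds with $\rho=r$. Their choice $r=3k$ therefore needs order $k/\epsilon^2$ columns for a small error $\epsilon$ in the worst case, whereas order $k/\epsilon$ suffice without pruning. The matching upper bound is an existence result, in which the columns are selected and scaled using the SVD of the matrix.
\end{abstract}

\section{Introduction}
The modes of a proper orthogonal decomposition (POD) are the leading left singular vectors of a data matrix. For large datasets they are often approximated from a sample of the columns. Keeping a basis for the whole sample is expensive, so the basis is usually pruned to a small multiple of the number of modes required. We ask how many additional columns this pruning costs, and whether a better sampling strategy can avoid the cost.

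Our notation is as follows. The real $m\times n$ matrix $A$ has columns $\bm a_j$ and rank greater than $k$. For a list $J$ of indices, $A_J$ contains the corresponding columns. A best rank-$k$ approximation of $X$ is written $X_k$. The matrix $G=AA^T$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenvectors $\bm u_i$. We put $U_k=[\bm u_1\cdots\bm u_k]$, $P_*=U_kU_k^T$ and $t=\sum_{i>k}\lambda_i$. All projectors are orthogonal, and $\preceq$ is the semidefinite order. The error of a basis with projector $\Pi$ is
\begin{equation}\label{eq:err}
\err(A,\Pi)=\frac{\|A-(\Pi A)_k\|_F^2}{\|A-A_k\|_F^2}-1=\frac1t\,\min_P\ \tr G(P_*-P),
\end{equation}
where the minimum is over projectors $P\preceq\Pi$ of rank at most $k$. The letter $c$ denotes the total number of sampled columns over all rounds, and $K_0,K_1,K_2$ are absolute constants.

Published guarantees for column sampling are of two main kinds. If the whole span of the sample is kept, then $O(k/\epsilon)$ columns give error $\epsilon$ \cite{BDM,GS}, and this order is necessary \cite{DV}. If only the $k$ leading modes of a scaled sample are kept, then $O(k/\epsilon^2)$ columns suffice \cite{CEMMP}. The iterative sampling and merging algorithm (ISMA) of Charumathi, Ramakrishna and Vasudevan \cite{CRV} lies between the two. It samples in rounds, as the adaptive method of \cite{DV} does, but retains only $r=3k$ basis vectors. For a selection made with knowledge of $A$, the best published lower bound we know of is the $\Omega(k/\epsilon)$ bound of \cite{DV}, which does not depend on $r$. Other recent bounds concern summaries that preserve the cost of every subspace \cite{LMW}, random projections chosen independently of the matrix \cite{EW}, and eigenvectors of matrices with bounded entries \cite{BMR}.

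In this paper, we find the optimal error, up to absolute constants, in terms of the number of columns, the number of retained vectors and the amount of side information. The result requires $c/k$, $m/c$ and $n/c$ to exceed a constant (Theorem~\ref{thm:main}). It shows that one retained vector is worth about $k$ bits of information about $A$. For $r\le c$ and $c/k$ large, we also show that the $r$ leading modes of a suitable scaled sample have error $O(k/\sqrt{cr})$, which connects the two known guarantees (Theorem~\ref{thm:svd}). The sampling strategies of \cite{CRV} cannot improve on this rate, even when all columns have the same norm (Theorem~\ref{thm:isma}).

Section~\ref{sec:prev} describes ISMA and the earlier ideas on which we build. Section~\ref{sec:schemes} defines the class of algorithms and contains the error analysis. The theorems are stated and proved in section~\ref{sec:results}, and section~\ref{sec:concl} concludes. Appendix~\ref{app:span} contains the known example for the unpruned case.

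\section{Existing sampling algorithms and motivation}\label{sec:prev}
ISMA consists of the following steps.
\begin{enumerate}
\item Columns are drawn with probabilities proportional to their squared norms, and duplicates are removed. The $r$ leading modes of the unscaled sample are computed, optionally with the help of a sample of its rows.
\item More columns are drawn from those not yet used. The probabilities are uniform (UNF), proportional to the squared norms (L2N), or proportional to the squared distances from the current basis (ORT).
\item The modes of the new columns are merged with the current ones, and the result is truncated to rank $r$. Steps 2 and 3 are repeated until successive modes agree to a tolerance or the columns run out.
\item With $\Pi$ the projector on the final basis, the SVD of $(\Pi A)_k$ is returned.
\end{enumerate}
ORT inspects the entire matrix in every round, and a future strategy could extract much more from these passes. A lower bound that limits all such improvements must allow the selection to know $A$. The restriction that remains is that the basis is computed from the selected columns.

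This is the setting of sample compression in learning theory \cite{LW,DMY}, from which we take the idea of a union bound over all possible selections. Our hard matrix is a normalised sample from the spiked covariance model, which is standard in statistical lower bounds for PCA \cite{CMW,VL}. Those bounds concern independent samples and a basis of dimension $k$, and the case $r=k$ of Theorem~\ref{thm:isma} for uniform sampling is of that familiar type. The upper bound starts from the regularised sparsification of \cite{CEMMP,CNW}, which rests on \cite{BSS}. Its main additional step is Lemma~\ref{lem:window}, which confines all the uncertainty about the modes to a narrow window in the spectrum of the sample.

\section{Sampling schemes with pruning}\label{sec:schemes}
\subsection{The class of schemes}\label{sec:model}
Fix $m,n,k$. A \emph{$(c,r,b)$-scheme} is a Borel map $\mathcal D$. Its inputs are a list $J\in\{1,\dots,n\}^c$, a string $s\in\{0,1\}^b$ and the matrix $A_J$. Its output is a projector of rank at most $r$ whose range lies in the column space of $A_J$. We call $(J,s)$ the \emph{message}. There are $2^\beta$ messages, where
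\[
\beta=b+c\log_2n .
\]
The scheme is given the best message for each matrix, so the optimal error is
\begin{equation}\label{eq:minimax}
\epsilon^*=\inf_{\mathcal D}\ \sup_A\ \min_{J,s}\ \err\big(A,\mathcal D(J,s,A_J)\big).
\end{equation}

Throughout, ties in eigendecompositions are resolved by a fixed Borel rule. The runs of ISMA that use at most $c$ columns and no row sampling are then described by a single $(c,r,c)$-scheme. The list contains the columns in the order of their use, padded to length $c$. The string marks the last column of each round, and its last mark ends the run. Hence the minimum in \eqref{eq:minimax} covers every sampling strategy, every choice of round sizes and every stopping rule. Scale factors computed from the sampled columns need no further bits, and other scale factors of finite precision can be included in $s$.

\subsection{A matrix on which every selection fails}\label{sec:hard}
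The analysis needs two standard results.
\begin{enumerate}
\item Let $U$ be a uniformly distributed $d\times k$ matrix with orthonormal columns, $k<d$. If $\phi$ is $1$-Lipschitz in the Frobenius norm, then $\Pr[\phi(U)\ge\E\phi(U)+y]\le e^{-(d-2)y^2/24}$ for $y>0$ \cite[Theorem 5.17]{Meckes}.
\item Let $\bm a_1,\dots,\bm a_n\in\mathbb R^d$, $n\ge d$, be independent copies of a vector $\bm a$ whose subgaussian norm is bounded by an absolute constant. With probability at least $0.99$, $\|\frac1n\sum_j\bm a_j\bm a_j^T-\E\bm a\bm a^T\|_2=O(\sqrt{d/n})$ \cite[Remark 5.40]{Ver}.
\end{enumerate}

Let $N$ be an integer and $\rho$ a real number with $k\le r\le\rho\le N$. Put
\[
d=\lceil2^{15}\rho\rceil,\qquad \gamma=\tfrac12\sqrt{\rho/N}.
\]
Draw $U$ as in the first result. Given $U$, let $\bm g_1,\dots,\bm g_n$ be independent centred Gaussian vectors with covariance $\Sigma=I+\gamma UU^T$. The random $d\times n$ matrix $A$ has columns
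\begin{equation}\label{eq:hard}
\bm a_j=\sqrt d\,\bm g_j/\|\bm g_j\|_2 .
\end{equation}
We say that a projector $\Pi$ \emph{misses} if $\|\Pi U\|_F^2\le k/16$.

\begin{lemma}\label{lem:matrix}
There is a constant $K_1$ such that, for $n\ge K_1N$, the following holds with probability at least $0.99$. We have $\|AA^T\|_2\le2n$, and every projector that misses satisfies
\[
\err(A,\Pi)\ge2^{-19}\frac{k}{\sqrt{N\rho}},\qquad \|\Pi U_k\|_F^2\le\frac k4 .
\]
\end{lemma}

\begin{proof}
Condition on $U$ and write $\bm g=\Sigma^{1/2}\bm z$ with $\bm z$ standard Gaussian. The variable $x=\|U^T\bm z\|_2^2/\|\bm z\|_2^2$ has a beta distribution, with $\E x=k/d$ and $\E x(1-x)=k(d-k)/(d(d+2))$. By rotational symmetry, $\E\bm a\bm a^T=\alpha I+\gamma'UU^T$, where $\alpha d+\gamma'k=d$. Taking expectations in
\[
\|U^T\bm a\|_2^2=d\,\Big(x+\frac{\gamma x(1-x)}{1+\gamma x}\Big)
\]
gives $\frac{\gamma}{1+\gamma}\frac d{d+2}\le\gamma'\le\gamma$. Hence $\gamma/2\le\gamma'\le1/2$ and $1/2\le\alpha\le1$.

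Since $\|\bm g\|_2\ge\|\bm z\|_2$, we have $|\bm y^T\bm a|\le\sqrt d\,|(\Sigma^{1/2}\bm y)^T\bm z|/\|\bm z\|_2$ for all $\bm y$. The uniform distribution on the sphere of radius $\sqrt d$ has bounded subgaussian norm, so the same is true of $\bm a$. Also $d/\gamma^2\le2^{18}N$. For large $K_1$, the second standard result therefore shows that $M=AA^T/n$ satisfies
\begin{equation}\label{eq:cov}
\|M-\alpha I-\gamma'UU^T\|_2\le\gamma'/8
\end{equation}
with probability at least $0.99$. In particular, $M$ is nonsingular and $\|M\|_2\le2$.

By \eqref{eq:cov}, the $k$ largest eigenvalues of $M$ are at least $\alpha+7\gamma'/8$. If $\Pi$ misses and $P\preceq\Pi$ has rank at most $k$, then $\tr MP\le k(\alpha+\gamma'/16+\gamma'/8)$. So $\tr M(P_*-P)\ge k\gamma'/2\ge k\gamma/4$. As $\tr M=d\le2^{16}\rho$, equation~\eqref{eq:err} gives the bound on the error.

Finally, let $MU_k=U_k\Lambda$ with $\Lambda$ diagonal. By \eqref{eq:cov}, $\|(I-UU^T)U_k(\Lambda-\alpha I)\|_2\le\gamma'/8$. Hence $\|(I-UU^T)U_k\|_2\le1/7$, and $\|\Pi U_k\|_F\le\sqrt k\,(1/4+1/7)\le\sqrt k/2$.
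\end{proof}

\begin{lemma}\label{lem:miss}
Let $J$ be a fixed list of at most $N$ indices. Let $\Pi$ be a projector of rank at most $r$ that is a Borel function of $A_J$. Then $\Pi$ misses with probability at least $1-e^{-9k\rho}$.
\end{lemma}

\begin{proof}
Let $\Pr_0$ be the law under which the vectors $\bm g_j$ are standard Gaussian and independent of $U$. Under this law $\Pi$ is independent of $U$. For fixed $\Pi$, the function $\|\Pi U\|_F$ is $1$-Lipschitz and has mean at most $\sqrt{kr/d}\le\sqrt k/8$. The first standard result, with $y=\sqrt k/8$, gives
\[
\Pr\nolimits_0[\Pi\text{ does not miss}]\le e^{-(d-2)k/1536}\le e^{-20k\rho}.
\]
Let $\mathcal L$ be the density of the true law of $(U,(\bm g_j)_{j\in J})$ with respect to $\Pr_0$. Given $U$, the two laws differ in at most $kN$ independent coordinates, whose variance is $1+\gamma$ in place of $1$. Each such coordinate contributes a factor $(1-\gamma^2)^{-1/2}$ to the second moment of $\mathcal L$. Therefore
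\[
\E_0\mathcal L^2\le(1-\gamma^2)^{-kN/2}\le e^{kN\gamma^2}=e^{k\rho/4}.
\]
By the Cauchy--Schwarz inequality, the true probability that $\Pi$ does not miss is at most $e^{k\rho/8-10k\rho}\le e^{-9k\rho}$.
\end{proof}

\subsection{Error analysis for the modes of a scaled sample}\label{sec:upper}
We now return to an arbitrary $A$. A scaled sample has columns $\sqrt{w_j}\,\bm a_j$ with $w_j\ge0$, and we put $B=\sum_jw_j\bm a_j\bm a_j^T$. Its \emph{$r$ leading modes} are the eigenvectors of the $r$ largest eigenvalues of $B$, with those of eigenvalue zero omitted. Three known results are used.
\begin{enumerate}
\item Let $X$ have columns $\bm x_j$, with $\|X\|_2\le1$ and $\|X\|_F^2\le y$, where $y\ge1$. For $0<\xi<1/2$ there are weights $w_j\ge0$, of which $O(y/\xi^2)$ are nonzero, such that $\|\sum_jw_j\bm x_j\bm x_j^T-XX^T\|_2\le\xi$ \cite[Section 4]{CNW}.
\item A matrix $Y$ with $0\preceq Y\preceq I$ and integer trace $j$ is a convex combination of projectors of rank $j$.
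\item For $0<\eta\le1$, the projectors of rank $j$ on $\mathbb R^g$ have an $\eta$-net in the spectral norm with at most $(5/\eta)^{jg}$ elements. This is the volume bound for an $\eta/2$-net of the $g\times j$ matrices with orthonormal columns.
\end{enumerate}

Let $h>0$, $0<\omega\le1/4$ and $0<\xi\le\omega/8$. Put $\hat G=G+hI$ and $\hat B=B+hI$, and suppose that
\begin{equation}\label{eq:spec}
(1-\xi)\hat G\preceq\hat B\preceq(1+\xi)\hat G .
\end{equation}
Write $\hat\lambda_i=\lambda_i+h$ and $\nu=\hat\lambda_k$. Let $\hat B$ have eigenvalues $\mu_1\ge\mu_2\ge\cdots$ and orthonormal eigenvectors $\bm v_l$. Split its spectrum into a high part $\mu_l>(1+\omega)\nu$, a low part $\mu_l<(1-\omega)\nu$, and the window between them. The corresponding index sets are $H,L,W$, and the spectral projectors are $\Pi_H,\Pi_L,\Pi_W$.

Put $f=|H|$ and $g=|H|+|W|$. By \eqref{eq:spec}, $|\mu_l-\hat\lambda_l|\le\xi\hat\lambda_l$ for all $l$, so $f<k\le g$. The matrix $D=\hat G-\nu I$ satisfies
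\begin{equation}\label{eq:flat}
\|\Pi_WD\Pi_W\|_2\le\frac{\omega+\xi}{1-\xi}\,\nu\le2\omega\nu .
\end{equation}
A projector $P$ of rank $k$ is called \emph{admissible} if $\Pi_H\preceq P\preceq\Pi_H+\Pi_W$.

\begin{lemma}\label{lem:window}
Let $T=\sum_{k<i\le\min(2k,m)}\hat\lambda_i$. Some admissible $P$ has $\tr G(P_*-P)\le21\,\xi^2T/\omega$.
\end{lemma}

\begin{proof}
Let $Q_*=I-P_*$, and let $D=D_+-D_-$ be the decomposition into positive and negative parts. Then $D_+Q_*=D_-P_*=0$. Define the nonnegative numbers
\begin{align*}
\alpha_1&=\tr D_+\Pi_L, & \alpha_2&=\tr P_*\Pi_L(\nu I-\hat B)\Pi_L,\\
\alpha_3&=\tr D_-\Pi_H, & \alpha_4&=\tr Q_*\Pi_H(\hat B-\nu I)\Pi_H .
\end{align*}
Their sum is
\[
S=\sum_{i\le k,\ l\in L}(\hat\lambda_i-\mu_l)(\bm u_i^T\bm v_l)^2+\sum_{i>k,\ l\in H}(\mu_l-\hat\lambda_i)(\bm u_i^T\bm v_l)^2 .
\]

We first bound $S$. As in relative perturbation theory \cite{Li}, consider
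\[
e_{il}=\bm u_i^T\hat G^{-1/2}(\hat G-\hat B)\hat B^{-1/2}\bm v_l=\frac{(\hat\lambda_i-\mu_l)\,\bm u_i^T\bm v_l}{(\hat\lambda_i\mu_l)^{1/2}} .
\]
By \eqref{eq:spec}, every row and column of $(e_{il})$ has squared length at most $\zeta=\xi^2/(1-\xi)$. Each term of $S$ equals $e_{il}^2\hat\lambda_i\mu_l/|\hat\lambda_i-\mu_l|$.

In the first sum, this term is at most $e_{il}^2\mu_l/\omega\le(1+\xi)e_{il}^2\hat\lambda_l/\omega$, and $l>k$. The numbers $\sum_{i\le k}e_{il}^2$ are each at most $\zeta$ and add up to at most $k\zeta$. So the first sum is at most $(1+\xi)\zeta T/\omega$. In the second sum, the term is at most $(1+\omega)e_{il}^2\hat\lambda_i/\omega$. Since $|H|<k$, the same reasoning bounds this sum by $(1+\omega)\zeta T/\omega$. Hence
\begin{equation}\label{eq:S}
S\le3\xi^2T/\omega .
\end{equation}

Next, let $Y=\Pi_H+\Pi_WP_*\Pi_W$, so that $I-Y=\Pi_L+\Pi_WQ_*\Pi_W$. We have
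\[
\tr D(P_*-Y)=\tr D_-Y+\tr D_+(I-Y).
\]
Equation~\eqref{eq:spec} gives $(1-\xi)\hat B\preceq\hat G\preceq(1+2\xi)\hat B$. Also $\xi\mu_l\le\nu-\mu_l$ on $L$, and $2\xi\mu_l\le\mu_l-\nu$ on $H$. Therefore
\[
-\Pi_LD\Pi_L\preceq2\Pi_L(\nu I-\hat B)\Pi_L,\qquad \Pi_HD\Pi_H\preceq2\Pi_H(\hat B-\nu I)\Pi_H .
\]
Using $D_-^{1/2}\Pi_WP_*=-D_-^{1/2}(\Pi_H+\Pi_L)P_*$ and then $D_-=D_+-D$, we get
\begin{align*}
\tr D_-Y&=\alpha_3+\|D_-^{1/2}\Pi_WP_*\|_F^2\\
&\le3\alpha_3+2\tr P_*\Pi_L(D_+-D)\Pi_L\le3\alpha_3+2\alpha_1+4\alpha_2 .
\end{align*}
In the same way, $D_+^{1/2}\Pi_WQ_*=-D_+^{1/2}(\Pi_H+\Pi_L)Q_*$ gives
\[
\tr D_+(I-Y)\le3\alpha_1+2\tr Q_*\Pi_H(D_-+D)\Pi_H\le3\alpha_1+2\alpha_3+4\alpha_4 .
\]
Thus $\tr D(P_*-Y)\le5S$.

It remains to correct the trace of $Y$. We have
\[
|\tr Y-k|=|\tr\Pi_HQ_*-\tr\Pi_LP_*|\le\frac{\alpha_2+\alpha_4}{\omega\nu}.
\]
Move $Y$ along the segment towards $\Pi_H$ if its trace exceeds $k$, and towards $\Pi_H+\Pi_W$ otherwise, until a matrix $Y'$ of trace $k$ is reached. The difference $Y'-Y$ is semidefinite and supported on the window. By \eqref{eq:flat}, $|\tr D(Y'-Y)|\le2S$. Hence
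\[
\tr G(P_*-Y')=\tr D(P_*-Y')\le7S .
\]
The second known result, applied to $Y'-\Pi_H$ on the range of $\Pi_W$, shows that $Y'$ is a convex combination of admissible projectors. One of them is at least as good as $Y'$, and \eqref{eq:S} completes the proof.
\end{proof}

A good admissible projector can be supplied in two ways. We can retain the whole window and leave the choice to the final projection, or we can describe the projector by bits. The next lemma chooses the sample so that both are cheap.

\begin{lemma}\label{lem:sample}
There is a constant $K_2\ge96^2$ with the following property. Let $c\le n$, and let $p$ be a real number with $k\le p\le c/K_2$. Put $\epsilon_0=7\sqrt{K_2}\,k/\sqrt{cp}$. Then $A$ has a scaled sample of at most $c/10$ columns, with every $nw_j$ an integer smaller than $n^4$, for which both statements below hold.
\begin{enumerate}
\item[(a)] If $r\ge4p$, or if $r\ge k=p$, the $r$ leading modes have error at most $\epsilon_0$.
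\item[(b)] There is a list of at most $2^{13kp}$ projectors, determined by $B$, $k$ and $p$ alone, one of which has error at most $\epsilon_0$. Each has rank at most $k$ and range inside that of $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose the parameters
\[
h=\max\Big\{\frac tp,\ \min\Big\{\lambda_k,\frac tk\Big\}\Big\},\qquad q=\frac th,\qquad
\omega=\frac14\sqrt{\frac{K_2p}{c}},\qquad \xi=\frac\omega8\sqrt{\frac qp}=\frac1{32}\sqrt{\frac{K_2q}{c}} .
\]
Then $k\le q\le p$, $\omega\le1/4$ and $3/n\le\xi\le\omega/8$.

\emph{The sample.} The matrix $X=\hat G^{-1/2}A$ has $\|X\|_2\le1$ and $\|X\|_F^2\le k+t/h\le2q$. Discard its columns with $\|\bm x_j\|_2^2<\xi/(3n)$. Apply the first known result to the others with accuracy $\xi/3$. This selects $O(q/\xi^2)=O(c/K_2)$ columns, which is at most $c/10$ for large $K_2$. Since $w_j\|\bm x_j\|_2^2\le2$, the weights are at most $6n/\xi\le2n^2$. Round them down to multiples of $1/n$. Each of these three operations changes $\sum_jw_j\bm x_j\bm x_j^T$ by at most $\xi/3$ in the spectral norm, so \eqref{eq:spec} holds.

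We have $T\le\min\{k\lambda_k,t\}+kh\le2kh$. Lemma~\ref{lem:window} therefore gives an admissible $P$ with
\begin{equation}\label{eq:goodP}
\tr G(P_*-P)\le\omega kt/p .
\end{equation}

\emph{The size of the window.} Suppose that $\lambda_k\ge h$, so that $2h\le\nu\le2\lambda_k$. For $k<i\le g$ we have $\hat\lambda_i\ge(1-\omega-\xi)\nu$, and so $\lambda_i\ge\lambda_k-(\omega+\xi)\nu\ge\lambda_k/3$. Also $\mu_g\ge3\nu/4>h$. Thus
\begin{equation}\label{eq:dim}
\lambda_k\ge h\quad\Longrightarrow\quad g-k\le3t/\lambda_k,\qquad g\le4q,\qquad g\le\rank B .
\end{equation}

\emph{Changing the projector.} For any admissible $P'$, the difference $P-P'$ has trace zero, is supported on the window, and has rank at most $2\min\{k,g-k\}$. By \eqref{eq:flat},
\begin{equation}\label{eq:lip}
|\tr G(P-P')|\le4\omega\nu\min\{k,g-k\}\,\|P-P'\|_2\le24\,\omega kh\,\|P-P'\|_2 .
\end{equation}
The last step uses $\nu\le2h$ if $\lambda_k\le h$. If $\lambda_k>h$, it uses $h=t/k$, $\nu\le2\lambda_k$ and \eqref{eq:dim}.

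\emph{The list in (b).} Its first element is the projector on the $k$ leading modes. Then consider each pair of integers $0\le f'<k\le g'\le\min\{4p,\rank B\}$. Put $\eta=g'/(4p)$, and take a fixed $\eta$-net of the projectors of rank $k-f'$ on the span of $\bm v_{f'+1},\dots,\bm v_{g'}$. Add the projector on $\bm v_1,\dots,\bm v_{f'}$ to each element and append the results to the list. The vectors $\bm v_l$ are eigenvectors of $B$, so the list does not depend on $h$. Each net has at most $(5/\eta)^{4kp\eta}\le5^{4kp}\le2^{10kp}$ elements, because $\eta\ln(5/\eta)$ increases on $(0,1]$. The total length is at most $1+4kp\,2^{10kp}\le2^{13kp}$.

\emph{The case $q=p$.} This case includes $p=k$, and here $h=t/p$. The projector on $\bm v_1,\dots,\bm v_k$ is admissible. By \eqref{eq:goodP} and \eqref{eq:lip}, its error is at most $25\omega k/p$. A unit vector $\bm v$ with $B\bm v=0$ has $\bm v^TG\bm v\le h/(1-\xi)-h\le\omega h$. After such vectors are omitted, the error is at most $26\omega k/p\le\epsilon_0$. This proves (a) and (b).

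\emph{The case $q<p$.} Here $h\le\lambda_k$, so \eqref{eq:dim} applies. If $r\ge4p$, the span of the $r$ leading modes contains the range of $P$, and (a) follows from \eqref{eq:goodP}. For (b), the net with $(f',g')=(f,g)$ supplies an admissible $P'$ with $\|P-P'\|_2\le g/(4p)\le q/p$. Since $hq=t$, equations \eqref{eq:goodP} and \eqref{eq:lip} bound its error by $25\omega k/p\le\epsilon_0$.
\end{proof}

\section{Results}\label{sec:results}
Let $K_0$ be an integer that is at least $\max\{2^{16},K_1,K_2\}$.

\subsection{The optimal error}
\begin{theorem}\label{thm:main}
Let $1\le k\le r$, $b\ge0$, $c\ge K_0k$ and $m,n\ge K_0c$ be integers, and put
\[
\rho=\min\Big\{c,\ r+\frac{b+c\log_2n}{k}\Big\}.
\]
The optimal error \eqref{eq:minimax} of $(c,r,b)$-schemes on $m\times n$ matrices satisfies
\[
2^{-19}\frac{k}{\sqrt{c\rho}}\ \le\ \epsilon^*\ \le\ 7K_2\frac{k}{\sqrt{c\rho}} .
\]
\end{theorem}

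\begin{proof}
\emph{Lower bound.} If $\rho=c$, the example in Appendix~\ref{app:span}, padded with zeros, gives $\epsilon^*\ge k/(6c)$. Otherwise $\rho=r+\beta/k<c$. Fix a scheme and take the matrix \eqref{eq:hard} with $N=c$. Since $d\le m$, it can be padded with zero rows, and the outputs of the scheme then lie in $\mathbb R^d$. Lemma~\ref{lem:miss} applies to each fixed message, and there are $2^\beta\le e^{k\rho}$ messages. So with probability at least $1-e^{-8}$, the output misses for all messages at once. This event intersects the event of Lemma~\ref{lem:matrix}, and any matrix in the intersection gives the bound.

\emph{Upper bound.} Apply Lemma~\ref{lem:sample} with $p=\max\{k,\rho/K_2\}$, so that $\epsilon_0\le7K_2k/\sqrt{c\rho}$. The first $\lfloor c/10\rfloor$ entries of $J$ name the sampled columns, with columns of weight zero as padding. The next $4\lfloor c/10\rfloor$ entries are read as the base-$n$ digits of the integers $nw_j$. From these the scheme forms $B$.

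If $p=k$ or $r\ge4p$, it returns the $r$ leading modes, and part (a) applies. Otherwise $p=\rho/K_2$ and $r<4p\le\rho/2$, so $\beta/k\ge\rho/2\ge26p$. At least $c/2$ entries of $J$ and all $b$ bits are still unused. Together they take at least $2^{\beta/2}\ge2^{13kp}$ values, which is enough to name the good projector in part (b).
\end{proof}

\begin{theorem}\label{thm:svd}
Let $k\le r\le c$ and $c\ge K_0k$. Every matrix of rank greater than $k$ has a scaled sample of at most $c$ columns whose $r$ leading modes have error at most $7K_2\,k/\sqrt{cr}$.
\end{theorem}

\begin{proof}
If $n\le c$, take all the columns with weight one. Otherwise apply Lemma~\ref{lem:sample}(a) with $p=\max\{k,r/K_2\}$.
\end{proof}

These theorems have the following consequences when $\epsilon$ is below an absolute constant.
\begin{enumerate}
\item Allow a bounded number of machine words per column, so that $b=O(c\log n)$. Within the range of $c$ covered by Theorem~\ref{thm:main}, the number of columns that is necessary and sufficient for error $\epsilon$ has order
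\[
\frac k\epsilon+\min\Big\{\frac{k^2}{r\epsilon^2},\ \frac{k^{3/2}}{\epsilon\sqrt{\log n}}\Big\}.
\]
For $r=k$ and $\epsilon\ll k^{-1/2}$, this is smaller than the $k/\epsilon^2$ columns of \cite{CEMMP}. By comparison, writing out $k$ modes in terms of the $k/\epsilon$ columns of \cite{BDM,GS} takes order $k^2/\epsilon$ coefficients.
\item Take $m=n=K_0c$ and $b=c$, as in section~\ref{sec:model}. Under any column sampling strategy and any stopping rule, ISMA needs
\[
\Omega\Big(\min\Big\{\frac{k^2}{r\epsilon^2},\ \frac{k^{3/2}}{\epsilon\sqrt{\log(k/\epsilon)}}\Big\}\Big)
\]
columns in the worst case. In particular, if $\log(1/\epsilon)=o(k)$, it can work with $O(k/\epsilon)$ columns only if it retains $r=\Omega(k/\epsilon)$ vectors.
\item The proof of the lower bound applies to each value of any random seed used by the scheme. Averaging over the matrix shows that some matrix defeats all messages with probability at least $0.98$ over the seed. This covers ISMA with row sampling.
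\item When $\rho<c$, the modes themselves are inaccurate on the hard matrix. By Lemma~\ref{lem:matrix}, the squared cosines of the $k$ principal angles between the true modes and the retained basis have mean at most $1/4$. At least half of these angles are therefore $45^\circ$ or more.
\end{enumerate}

\subsection{The strategies UNF, L2N and ORT}
The term $\beta/k$ in Theorem~\ref{thm:main} accounts for information conveyed through the choice of columns. For the strategies of \cite{CRV} this term can be dropped.

\begin{theorem}\label{thm:isma}
Let $k\le r\le c$. Fix one of the strategies UNF, L2N and ORT, with or without row sampling, and fix the round size and the tolerance. There is a matrix with $O(r)$ rows and $O(c)$ columns, all of the same norm, on which the following holds with probability at least $0.95$. ISMA either samples more than $c$ distinct columns, or returns modes with error at least $2^{-23}k/\sqrt{cr}$.
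\end{theorem}

\begin{proof}
Take the matrix \eqref{eq:hard} with $\rho=r$, $N=200c$ and $n=K_0N$. We generate the draws of ISMA by rejection from independent uniform proposals $j\in\{1,\dots,n\}$. A column used in an earlier round is rejected. Under ORT, from the second round on, any other column is accepted with probability $\|(I-\Pi')\bm a_j\|_2^2/d$, where $\Pi'$ projects on the current basis. In all remaining cases it is accepted. Since every column has squared norm $d$, the accepted indices have exactly the prescribed law. Row sampling, merging and the stopping test use only the accepted columns.

Suppose that the event of Lemma~\ref{lem:matrix} holds. While at most $c$ distinct columns have been accepted, a proposal is both accepted and new with probability at least
\[
1-\frac cn-\frac{\tr\Pi'AA^T}{nd}\ \ge\ 1-\frac cn-\frac{2r}{d}\ \ge\ \frac12 .
\]
The number of proposals made until ISMA stops or accepts $c+1$ distinct columns thus has mean at most $2(c+1)\le4c$. It exceeds $N$ with probability at most $0.02$.

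Let $\Pi$ be the final projector if the run ends within $N$ proposals, and zero otherwise. Once the proposals and all other random numbers are fixed, $\Pi$ is a Borel function of at most $N$ fixed columns. By Lemma~\ref{lem:miss}, it misses with probability at least $1-e^{-9}$.

Hence, except with probability $0.01+0.02+e^{-9}<0.05$, a run that uses at most $c$ distinct columns has error at least $2^{-19}k/\sqrt{200cr}\ge2^{-23}k/\sqrt{cr}$. Averaging over the matrix gives a fixed matrix with the same property.
\end{proof}

With $r=3k$, Theorem~\ref{thm:isma} gives a worst-case requirement of $\Omega(k/\epsilon^2)$ columns for every $k$ and every small $\epsilon$.

\section{Conclusion}\label{sec:concl}
In this paper, we determined the optimal worst-case error of column sampling with a pruned basis, up to absolute constants, when $c/k$, $m/c$ and $n/c$ are sufficiently large. If $r\le c$ and the selection conveys $O(kr)$ bits, error $\epsilon$ requires the product of the number of columns and the number of retained vectors to be of order $(k/\epsilon)^2$. The leading modes of one scaled sample attain this order. The strategies used in ISMA are subject to the same lower bound for all $k\le r\le c$, so their pruning gives up the $k/\epsilon$ rate of unpruned column selection.

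The constants are large and have not been optimised, and worst-case bounds do not contradict the good accuracy reported in \cite{CRV} on particular datasets. When the message is much longer than $kr$ bits, our optimal scheme looks up its basis in a list. We do not know whether merge-and-truncate operations alone can attain the optimal error in that range.

\appendix
\section{The lower bound without pruning}\label{app:span}
The following example is of the type given by Deshpande and Vempala \cite{DV}. We include it to fix its size and constant. Let $c\ge k$ and $\ell=2\lceil c/k\rceil$. Let $A$ be block diagonal with $k$ blocks, each having the columns $\bm e_0+\bm e_1,\dots,\bm e_0+\bm e_\ell$ in $\mathbb R^{\ell+1}$. It has at most $5c$ rows and $4c$ columns. On its column space $G=I+\ell P_*$, and $t=k(\ell-1)\le3c$.

The leading mode of a block is proportional to $(\ell,1,\dots,1)^T$. Suppose that $c_i$ distinct columns are taken from block $i$. By symmetry, the projection of the mode on their span is a multiple of their sum. Its squared length is $c_i(\ell+1)/(\ell(c_i+1))$. Hence every projector $P$ of rank at most $k$ with range in the span of the sample satisfies
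\[
\tr G(P_*-P)\ \ge\ \ell\,(k-\tr P_*P)\ \ge\ \sum_{i=1}^k\frac{\ell-c_i}{c_i+1}\ \ge\ k\,\frac{\ell-c/k}{c/k+1}\ \ge\ \frac k2 .
\]
The third inequality holds because the summand is convex and decreasing in $c_i$, and $\sum_ic_i\le c$. The error is therefore at least $k/(6c)$.

\end{document}
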